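# The Exact Price of Adaptive Coverage Policies in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal e-prediction lets a practitioner choose the coverage level after seeing the data, at the cost of larger prediction sets. This cost is usually considered unavoidable. We show that it is governed by the class from which the coverage policy is drawn, and we determine it exactly. The starting point is a new inequality: for i.i.d. data, the soft-rank e-variable remains valid when its score function is selected using the calibration set, provided that the sum of calibration scores is replaced by its supremum over the candidates. No complexity penalty is needed. The resulting method has the conformal p-value and the soft-rank e-value as its two extreme cases. For every policy class and every distribution, it asymptotically inflates nominal miscoverage levels by the smallest factor that any valid method can use. For calibrated scores, we give a combinatorial formula for the minimax factor of a fixed class, and a rate-distortion formula for classes that grow with the sample. For policies that optimally trade set size against miscoverage, the factor is $1+O(n^{-1/2})$.

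## 1 INTRODUCTION

Conformal prediction (Vovk et al., 2005) turns the output of any model into a prediction set with a distribution-free guarantee. Given a calibration set $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, and a test point $Z_{\rm test}=(X_{\rm test},Y_{\rm test})$ in $\mathcal X\times\mathcal Y$, it returns a set such that
$$\mathbb P\big(Y_{\rm test}\in \hat C^\alpha_n(X_{\rm test})\big)\ge 1-\alpha. \tag{1}$$
The level $\alpha$ must be fixed in advance. A user who relaxes it on difficult inputs, in order to obtain a set small enough to act on, loses the guarantee.

Gauthier et al. (2025a, 2026) remove this restriction with e-values. For a score $S\ge0$, they use the sets
$$\hat C_n^{\tilde\alpha}(x)=\Big\{y:\ \frac{(n+1)S(x,y)}{T+S(x,y)}<\frac1{\tilde\alpha}\Big\},\qquad T=\sum_{i=1}^nS(Z_i). \tag{2}$$
For every data-dependent level $\tilde\alpha>0$, these satisfy the post-hoc guarantee
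$$\mathbb E\left[\frac{\mathbb 1\{Y_{\rm test}\notin \hat C_n^{\tilde\alpha}(X_{\rm test})\}}{\tilde\alpha}\right]\le1. \tag{3}$$
Gauthier et al. (2026) then train a *coverage policy* on the calibration set to pick $\tilde\alpha$ for each test input. Their sets are larger than classical ones. They accept this because e-values are necessary for post-hoc testing (Koning, 2024; see also Grünwald, 2024).

The necessity theorem, however, concerns levels that may depend on all the data, including $Y_{\rm test}$. A coverage policy does not see the test label, and it comes from a restricted class. What does adaptive coverage cost for such policies? We answer this question for i.i.d. data and every policy class $\Pi$.

First, the sum $T$ in (2) can be replaced by a smaller statistic determined by $\Pi$. Guarantee (3) still holds in finite samples, however the policy is selected from $\Pi$ using the calibration set (Theorem 2.1 and Corollary 2.4). Second, the replacement is asymptotically optimal at every distribution (Theorem 2.7). Third, we compute the price. With a calibrated score and nominal levels in $[a,b]$, the minimax factor by which levels must be inflated converges to
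$$\kappa(\Pi)=1+\sup\ \sum_{j<m}\Big(1-\frac{v_j}{v_{j+1}}\Big),$$
where the supremum runs over the sets of levels $v_1<\dots<v_m$ that $\Pi$ shatters on arbitrarily many inputs (Theorem 2.9). This equals $1$ for any fixed ReLU architecture. It reaches the price of an e-value, $1+\log(b/a)$, for classes that can interpolate. Finally, for $e^{nh}$ policies the worst-case price is a rate-distortion function of $h$ (Theorem 2.10).

The soft-rank e-variable is due to Vovk (2025), Wang and Ramdas (2022), Koning (2025), and Balinsky and Balinsky (2024). Koning and van Meer (2025) optimize over conformal e-variables. In these constructions a single e-variable serves all policies, which is the requirement that we drop. The closest method is that of Liu et al. (2026), who tighten backward conformal prediction (Gauthier et al., 2025b) by replacing the score with a step function at the threshold in use. We use their step functions. Their threshold rule is specified in advance, and any dependence on the data is handled by symmetrizing it. Our guarantee holds simultaneously over a class, so the selection rule need not be known.

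Among other approaches, Sarkar and Kuchibhotla (2023) obtain high-probability guarantees for levels that depend on the calibration set but not on the test input. Cherian et al. (2024) allow dependence on the test input, with a policy fitted on separate data. Bai and Ramdas (2026) represent all simultaneously valid menus of actions by families of e-values, and use this to improve conformal risk control under exchangeability. To our knowledge, none of these works contains the inequality of Theorem 2.1 or determines the price of a policy class.

## 2 METHOD

Throughout, $Z_1,\dots,Z_n,Z_{\rm test}$ are i.i.d. with unknown law $P$. We write $D$ for the calibration set together with any independent randomization. All maps are jointly measurable, logarithms are natural, and $0/0=0$.

### 2.1 A Uniform Soft-Rank Inequality

For a fixed function $f\ge0$, symmetry shows that $(n+1)f(Z_{\rm test})/(\sum_if(Z_i)+f(Z_{\rm test}))$ has mean at most one. The symmetry is lost when $f$ is chosen using the calibration set. A supremum in the denominator is enough to restore the bound.

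**Theorem 2.1 (Uniform soft-rank inequality).** *Let $\mathcal F$ be any class of functions $\mathcal X\times\mathcal Y\to[0,\infty)$. Let $T$ be a finite statistic of the calibration set such that*
$$T\ \ge\ \sup_{f\in\mathcal F}\ \sum_{i=1}^nf(Z_i).$$
*Then, for every $\hat f\in\mathcal F$ selected using $D$,*
$$E=\frac{(n+1)\hat f(Z_{\rm test})}{T+\hat f(Z_{\rm test})}\qquad\text{satisfies}\qquad\mathbb E[E]\le1 .$$
*Moreover, $\mathbb P(\mathbb E[E\mid D]\ge t)\le e^{1-t}$ for all $t\ge1$.*

The proof is in Appendix A. It interprets the soft rank as a race between exponential clocks, which allows a single Laplace transform to control all members of $\mathcal F$ at once. The bound on the mean is attained when $\mathcal F$ consists of one positive function and $T$ is its sum.

*Remark 2.2 (Both hypotheses matter).* The supremum cannot be replaced by $\sum_i\hat f(Z_i)$. For atomless $P$, a function that vanishes exactly on the calibration set would give $E=n+1$. Nor does exchangeability suffice. Take a random ordering of $n+1$ distinct points, and let $\mathcal F$ consist of the indicators of single points. Then $T=1$, and selecting the point absent from the calibration set gives $E=(n+1)/2$.

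### 2.2 Post-hoc Validity Over a Class of Policies

Fix a score $S:\mathcal X\times\mathcal Y\to[0,\infty)$, write $q=1/S$, and define
$$C_u(x)=\{y:q(x,y)>u\},\qquad u>0 .$$
We call $u$ a *nominal level*. It is the actual miscoverage of $C_u$ when $q$ is an exact p-value, which we do not assume. For any $T>0$, rearranging the inequality in (2) shows that the set there equals $C_u(x)$ when
$$\tilde\alpha=\frac{1+Tu}{n+1}. \tag{4}$$
Given the calibration set, choosing a level $\tilde\alpha>1/(n+1)$ is therefore the same as choosing a nominal level. We use the second parameterization.

**Definition 2.3 (Coverage policy).** A *coverage policy* is a function $\pi:\mathcal X\to(0,\infty)$ that assigns a nominal level to each input. For a nonempty class $\Pi$ of policies, set
$$\ell_\pi(x,y)=\frac{\mathbb 1\{q(x,y)\le\pi(x)\}}{\pi(x)},\qquad T_n=\sup_{\pi\in\Pi}\ \sum_{i=1}^n\ell_\pi(Z_i). \tag{5}$$

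We assume that $T_n$ is measurable, which is automatic for countable classes.

**Corollary 2.4 (Post-hoc validity).** *Let $\hat\pi\in\Pi$ be selected in any way using $D$. Then the set $C_{\hat\pi(X_{\rm test})}(X_{\rm test})$, reported at the level*
$$\tilde\alpha=\frac{1+T_n\,\hat\pi(X_{\rm test})}{n+1}, \tag{6}$$
*satisfies (3). Moreover, $T_n\le\sum_{i=1}^nS(Z_i)$.*

*Proof.* We have $\ell_\pi\le S$, which gives the last claim and shows that $T_n$ is finite. The ratio in (3) equals $(n+1)\ell_{\hat\pi}(Z_{\rm test})/(T_n+\ell_{\hat\pi}(Z_{\rm test}))$. Apply Theorem 2.1. ∎

The method is thus (2) with $T_n$ in place of the sum of scores. At a given reported level, its set is never larger than the soft-rank set.

*Remark 2.5 (The two extremes).* If $\Pi$ contains only the constant $u$, then (6) is $(1+\#\{i:S(Z_i)\ge1/u\})/(n+1)$, the conformal p-value of the threshold $1/u$. If $\Pi$ contains all policies and the $X_i$ are distinct, then $T_n=\sum_iS(Z_i)$, and we recover (2).

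### 2.3 Optimality at Every Distribution

From now on, policies take values in $[a,b]$ with $0<a<b\le1$. Unless stated otherwise, $\Pi$ is countable, as it is for networks with rational weights. We compare (6) with all valid methods, including randomized ones and ones that are told which policy was selected.

**Definition 2.6 (Validity and inflation).** A *predictor* uses $D$ to assign a set $\hat C_\pi(x)$ and a level $\hat\alpha_\pi(x)>0$ to each $\pi\in\Pi$ and $x\in\mathcal X$. Write $w_\pi(x,y)=\mathbb 1\{y\notin\hat C_\pi(x)\}/\hat\alpha_\pi(x)$. The predictor is *$\Pi$-valid* if
$$\mathbb E\Big[\sup_{\pi\in\Pi}\int w_\pi\,dP\Big]\le1\qquad\text{for every }P .$$
It has *inflation* $\hat c=\hat c(D)$ if $\hat C_\pi(x)\subseteq C_{\pi(x)}(x)$ and $\hat\alpha_\pi(x)\le\hat c\,\pi(x)$ for all $\pi$ and $x$.

Since $\Pi$ is countable, $\Pi$-validity is equivalent to (3) holding for every distribution and every selection rule. The predictor (6) is $\Pi$-valid, with inflation
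$$\hat c_n=\frac{T_n+1/a}{n+1}. \tag{7}$$

**Theorem 2.7 (Characterization and optimality).**

*(i) A predictor is $\Pi$-valid if and only if, for every $P$ and for $Z'_1,Z'_2,\dots$ drawn i.i.d. from $P$ independently of $D$,*
$$\limsup_{N\to\infty}\ \mathbb E\Big[\sup_{\pi\in\Pi}\frac1N\sum_{j=1}^Nw_\pi(Z'_j)\Big]\le1 .$$

*(ii) For every $P$, the limit $r(P)=\lim_n\mathbb E[\hat c_n]$ exists. Every $\Pi$-valid predictor with inflation $\hat c$, whatever its calibration size, satisfies $\mathbb E[\hat c]\ge r(P)$.*

Theorem 2.7 is proved in Appendix B. Part (i) says that a distribution-free method must withstand the policy in $\Pi$ that best fits a large *labeled* test sample. If the class can interpolate that sample, the supremum passes inside the sum, and the condition becomes the e-value condition of Koning (2024).

At the other extreme, suppose that the functions $\ell_\pi$ obey a uniform law of large numbers. Then $r(P)=\sup_\pi\int\ell_\pi\,dP$, which is the inflation one would need even if $P$ were known.

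### 2.4 The Price of a Policy Class

The factor $r(P)$ reflects both the errors of the score and the freedom of the policy. To isolate the latter, let $\mathcal P_0$ be the set of laws under which the score is *calibrated*, meaning that $\mathbb P(q(X,Y)\le u\mid X)\le u$ almost surely for all $u\in(0,1]$. A statistician who knew that $P\in\mathcal P_0$ would need no inflation, for any policy. Define
$$\mathrm{Price}_n(\Pi)=\inf\ \sup_{P\in\mathcal P_0}\mathbb E[\hat c],$$
where the infimum is over $\Pi$-valid predictors and their inflations. Validity is still required for every $P$.

**Definition 2.8 (Free sets of levels).** A set $A=\{v_1<\dots<v_m\}\subset[a,b]$ is *free* for $\Pi$ if $m=1$, or if the following holds. For every $N$ and $\varepsilon>0$, there are distinct $x_1,\dots,x_N$ such that each vector in $A^N$ is within $\varepsilon$, in every coordinate, of $(\pi(x_1),\dots,\pi(x_N))$ for some $\pi\in\Pi$. Set
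$$\kappa(A)=1+\sum_{j=1}^{m-1}\Big(1-\frac{v_j}{v_{j+1}}\Big),\qquad\kappa(\Pi)=\sup_{A\text{ free}}\kappa(A).$$

The number $\kappa(A)$ is the size distortion caused by picking a level in $A$ after seeing a uniform p-value; see Koning (2024, Example 4) for two levels. Since $1-1/t\le\log t$, we always have $1\le\kappa(\Pi)\le1+\log(b/a)$.

**Theorem 2.9 (Exact price).** *Assume that for each $x$ there is a law of $Y$ under which $q(x,Y)$ is uniform on $(0,1)$. Then, for every class $\Pi$,*
$$\mathrm{Price}_n(\Pi)\ge\kappa(\Pi)\quad\text{for all }n,\qquad\lim_{n\to\infty}\mathrm{Price}_n(\Pi)=\kappa(\Pi),$$
*and the predictor (6) attains the limit. Without any assumption on $q$ or $P$,*
$$r(P)\le\kappa(\Pi)\,\rho(P),\qquad\rho(P)=\mathbb E\Big[\sup_{u\in[a,b]}\frac{\mathbb P(q(X,Y)\le u\mid X)}{u}\Big].$$

The proof is in Appendix C. In particular, adaptive coverage has asymptotically no cost if and only if no pair of levels is free. The predictor (6) does not need to know the free sets or the value of $\kappa(\Pi)$.

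### 2.5 Classes That Grow With the Calibration Set

A policy class may be large relative to the calibration set. In that regime, the price depends on how much information the policy can carry about each calibration label. Define
$$F(h)=\sup\Big\{\mathbb E\Big[\frac{\mathbb 1\{V\le Q\}}{Q}\Big]:\ V\sim\mathrm{Unif}(0,1),\ Q\in[a,b],\ I(Q;V)\le h\Big\},$$
where $I$ denotes mutual information.

**Theorem 2.10 (Rate-distortion formula).** *Let $h>0$.*

*(i) If $|\Pi|\le e^{nh}$, then $\mathbb E[\hat c_n]\le F(h)+1/(na)$ for every $P\in\mathcal P_0$.*

*(ii) There are feature spaces, scores, and classes $\Pi_n$ with $|\Pi_n|\le e^{nh}$ such that $\mathrm{Price}_n(\Pi_n)\to F(h)$.*

*(iii) We have*
$$\frac12\Big(1-\frac ab\Big)\sqrt{\frac ha}\ \le\ F(h)-1\ \le\ 2\sqrt{\frac ha}\qquad\text{if }h\le a,$$
$$-2\ \le\ F(h)-\log\frac{\min(h,b)}a\ \le\ 4\qquad\text{if }h\ge a.$$

The proof is in Appendix D. The theorem places the transition from p-values to e-values at the level $h=\log|\Pi|/n$. If all levels in use are well above $h$, adaptivity costs almost nothing. Otherwise, the worst-case price is the e-value price of the levels below $h$, up to an additive constant.

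### 2.6 Trading Set Size Against Miscoverage

Gauthier et al. (2026) train a network to minimize set size plus $\lambda\tilde\alpha$, and tune $\lambda$ on the calibration set. The exact minimizers of this trade-off form a very small class. For finite $\mathcal Y$ and $\mu\ge0$, let $\pi_\mu(x)$ be the smallest minimizer of $|C_u(x)|+\mu u$ over $u\in[a,b]$, and let $\Pi^\star=\{\pi_\mu:\mu\ge0\}$.

> **Algorithm 1: Optimal size-coverage trade-off**
>
> 1. Compute $T_n$ in (5) for the class $\Pi^\star$.
> 2. Choose $\lambda\ge0$ in any way using the calibration set, and put $\mu=\lambda T_n/(n+1)$.
> 3. Return $C_{\pi_\mu(X_{\rm test})}(X_{\rm test})$ with the level (6).

By (4), the returned set minimizes size plus $\lambda\tilde\alpha$ over all nominal levels in $[a,b]$, at every input.

**Proposition 2.11 (Ordered classes).** *The class $\Pi^\star$ is totally ordered pointwise. Its statistic $T_n$ is measurable and can be computed in $O(n|\mathcal Y|\log(n|\mathcal Y|))$ operations. For $\Pi^\star$, and for any countable totally ordered class,*
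$$\mathbb E[\hat c_n]\le1+\frac1{\sqrt{na}}+\frac1{na}\qquad\text{for every }P\in\mathcal P_0 .$$

The proof is in Appendix E. By Corollary 2.4, Algorithm 1 satisfies (3) under every distribution.

## 3 ANALYTICAL EVALUATION

The values in this section are computed from the formulas above; no experiments were run. Take $[a,b]=[0.01,0.2]$ and $\mathcal X=\mathbb R^d$.

Table 1 lists limiting prices. A fixed ReLU architecture with a monotone output map has no free pair, because thresholding its output gives a class of finite VC dimension (Bartlett et al., 2019). Networks of unbounded width interpolate, so every finite set of levels is free for them. "Any rule" stands for a countable class that interpolates the stated values.

**Table 1:** Limiting price of several policy classes.

| Policy class | $\kappa(\Pi)$ |
|---|---|
| Constant policies, or any totally ordered class | $1$ |
| ReLU networks with a fixed architecture | $1$ |
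| Any rule choosing between $1\%$ and $2\%$ | $1.5$ |
| Any rule with values in $[1\%,2\%]$ | $1+\log2\approx1.69$ |
| ReLU networks of unbounded width | $1+\log20\approx4.00$ |

In finite samples, Proposition 2.11 bounds the price of Algorithm 1 by $1.42$ for $n=10^3$ and by $1.11$ for $n=10^4$.

Next consider regression with standard Gaussian noise $\epsilon$, a correct regression function, and a level that depends only on the calibration set. This is the setting of the regression analysis of Gauthier et al. (2026). For the absolute residual score and the class of all positive constants,
$$T_n=\max_{k\le n}\ kS_{(k)},$$
where $S_{(k)}$ is the $k$-th largest calibration score. Then $T_n/n\to\sup_tt\,\mathbb P(|\epsilon|\ge t)\approx0.340$, whereas the mean score tends to $0.798$. At $\tilde\alpha=0.05$, the limiting interval width falls from $31.9$ to $13.6$.

Both approaches benefit from the calibrated score $q=2\Phi(-|\epsilon|)$, where $\Phi$ is the Gaussian distribution function. A single e-variable serving all nominal levels in $[a,b]$ with a common inflation then gives width $5.0$. The predictor (6) with constant policies in $[a,b]$ gives width $3.9$, that of the classical $95\%$ interval.

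## 4 CONCLUSION

The cost of choosing the coverage level adaptively is a property of the policy class. Replacing the sum of calibration scores by a supremum over that class preserves post-hoc validity in finite samples and attains the smallest possible inflation asymptotically. The full price of an e-value is due only when the class can shatter the whole range of levels. For the optimal trade-off between size and miscoverage, the price tends to one.

The results have three limitations. They require independence, as Remark 2.2 shows. Optimality refers to a common inflation factor for the whole class, so another method may favor some policies at the expense of others. Finally, $T_n$ may be hard to compute for neural networks. Any upper bound on $T_n$ preserves validity, but a local maximum need not.

---

# Supplementary Materials

## A PROOF OF THEOREM 2.1

Let $\xi$ be a standard exponential variable independent of everything else, and put $\sigma=\xi/T\in(0,\infty]$. We use the convention $\infty\cdot0=0$. For $s\in(0,\infty]$, define
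$$\Lambda(s)=\mathbb E[e^{-sT}]=\mathbb P(\sigma\ge s).$$

For every $f\in\mathcal F$, the hypothesis on $T$ and independence give $\Lambda(s)\le(\int e^{-sf}dP)^n$. Hence
$$\int(1-e^{-sf})\,dP\le1-\Lambda(s)^{1/n}\qquad\text{for all }f\in\mathcal F\text{ and }s\in(0,\infty]. \tag{8}$$
This inequality is deterministic, so it may be evaluated at a random pair $(f,s)$.

For every $v\ge0$, integrating over $\xi$ gives
$$\mathbb E[1-e^{-\sigma v}\mid D]=\frac v{T+v}.$$
This includes the case $T=0$, where both sides equal $\mathbb 1\{v>0\}$. Let $R=\mathbb E[E\mid D]$ and $B=1-\Lambda(\sigma)^{1/n}$. Since $Z_{\rm test}$ is independent of $D$, Fubini's theorem and (8) yield
$$R=(n+1)\,\mathbb E\Big[\int(1-e^{-\sigma\hat f})\,dP\ \Big|\ D\Big]\le(n+1)\,\mathbb E[B\mid D].$$

Because $\Lambda(s)=\mathbb P(\sigma\ge s)$, the variable $\Lambda(\sigma)$ is a p-value: $\mathbb P(\Lambda(\sigma)\le v)\le v$ for $v\in[0,1]$. Thus $\mathbb P(B>x)\le(1-x)^n$ for $x\in[0,1]$. By Jensen's inequality, for every $c\ge0$,
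$$\mathbb E(R-c)_+\le\mathbb E\big((n+1)B-c\big)_+\le\int_c^\infty\Big(1-\frac x{n+1}\Big)_+^ndx=\Big(1-\frac c{n+1}\Big)_+^{n+1}\le e^{-c}.$$
Taking $c=0$ gives $\mathbb E[E]\le1$. Taking $c=t-1$ and applying Markov's inequality gives $\mathbb P(R\ge t)\le e^{1-t}$. ∎

## B PROOF OF THEOREM 2.7

**Part (i).** Conditionally on $D$, the expected supremum of the empirical means is at least $\sup_\pi\int w_\pi\,dP$. The condition is therefore sufficient.

For necessity, we resample from a large finite population, a device familiar from impossibility results in distribution-free inference (Barber, 2020; Barber et al., 2021). Let $M=N+n$ and draw $W_1,\dots,W_M$ i.i.d. from $P$. Draw indices $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,M\}$, and run the predictor on $W_{I_1},\dots,W_{I_n}$. Call the resulting functions $w^*_\pi$.

Given $W_1,\dots,W_M$, this calibration set is i.i.d. from their empirical law. Validity under that law gives
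$$\mathbb E\Big[\sup_\pi\frac1M\sum_{j=1}^Mw^*_\pi(W_j)\Big]\le1 .$$
The indices are distinct with probability at least $(N/M)^n$. Given any distinct indices, the calibration set has law $P^n$, and the other $N$ points form an independent i.i.d. sample from $P$. Restrict the expectation to this event and discard the $n$ nonnegative calibration terms. We obtain
$$\mathbb E\Big[\sup_\pi\frac1N\sum_{j=1}^Nw_\pi(Z'_j)\Big]\le\Big(1+\frac nN\Big)^{n+1}. \tag{9}$$
Letting $N\to\infty$ proves necessity.

**Part (ii).** The sequence $\mathbb E[T_N]$ is subadditive and lies in $[0,N/a]$. Hence $\mathbb E[T_N]/N$ converges, and by (7) its limit is $r(P)$.

A predictor with inflation $\hat c$ has $w_\pi\ge\ell_\pi/\hat c$. By independence, the left side of (9) is at least $\mathbb E[1/\hat c]\,\mathbb E[T_N]/N$. Jensen's inequality then gives
$$\mathbb E[\hat c]\ge\Big(1+\frac nN\Big)^{-(n+1)}\frac{\mathbb E[T_N]}N\qquad\text{for all }N\text{ and }P. \tag{10}$$
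Let $N\to\infty$. ∎

## C PROOF OF THEOREM 2.9

Write $U_i=q(Z_i)$. For $A=\{v_1<\dots<v_m\}$, with the convention $1/v_{m+1}=0$, define
$$e_A(u)=\max_{v\in A}\frac{\mathbb 1\{u\le v\}}v=\sum_{j=1}^m\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big)\mathbb 1\{u\le v_j\}. \tag{11}$$
Then $\int_0^\infty e_A(u)\,du=\kappa(A)$.

### C.1 Lower Bound

Let $A$ be free with $|A|\ge2$. Fix $N$, $\varepsilon\in(0,a)$, and an integer $L>N^2$. Take $L$ points as in Definition 2.8. Let $X$ be uniform on them, and let $q(X,Y)$ be uniform on $(0,1)$ given $X$. This law belongs to $\mathcal P_0$.

With probability at least $1-N^2/L$, the inputs $X_1,\dots,X_N$ are distinct. This event is independent of $U_1,\dots,U_N$. On it, some policy is within $\varepsilon$ of any prescribed elements of $A$ at these inputs. Therefore
$$\frac{\mathbb E[T_N]}N\ge\Big(1-\frac{N^2}L\Big)\int_0^1\max_{v\in A}\frac{\mathbb 1\{u\le v-\varepsilon\}}{v+\varepsilon}\,du .$$
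Letting $L\to\infty$ and then $\varepsilon\to0$ shows that $\sup_{P\in\mathcal P_0}\mathbb E[T_N]/N\ge\kappa(A)$. The same holds for singletons, because any fixed policy has $\mathbb E[\ell_\pi]=1$ when $q(X,Y)$ is conditionally uniform.

Take the supremum over $\mathcal P_0$ in (10) and let $N\to\infty$. This gives $\mathrm{Price}_n(\Pi)\ge\kappa(\Pi)$.

### C.2 A Covering Lemma

Let $\Sigma$ be an alphabet of size $k\ge2$, and let $B\subseteq\Sigma$. A family $G\subseteq\Sigma^n$ *$B$-shatters* an index set $I$ if its restriction to $I$ contains $B^I$.

The next lemma adapts the disambiguation argument of Alon et al. (2021). Hanneke et al. (2026, Lemma 98) give a version for lists that omit one symbol. Here the lists must avoid a whole family of subsets, which we achieve by multiplying potentials.

**Lemma C.1.** *Let $H\subseteq\Sigma^n$ be nonempty, and let $\mathcal B$ be a family of subsets of $\Sigma$, each of size at least two. Suppose that for each $B\in\mathcal B$, no set of more than $d$ indices is $B$-shattered by $H$. Put $M=k2^kd\log(n+1)$. Then $H$ is covered by at most $(nk+1)^M$ boxes $J_1\times\dots\times J_n$ whose sides are nonempty and do not belong to $\mathcal B$.*

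*Proof.* If $\mathcal B$ is empty, use the box $\Sigma^n$. Otherwise, for $G\subseteq H$, let $s_B(G)$ count the index sets that $G$ $B$-shatters. The empty index set counts if and only if $G$ is nonempty. Put $\Psi(G)=\prod_{B\in\mathcal B}s_B(G)$. For nonempty $G$,
$$1\le\Psi(G)\le(n+1)^{d2^k}.$$

Let $G_{i,v}=\{g\in G:g_i=v\}$. We claim that, for $B\in\mathcal B$,
$$\sum_{v\in B}s_B(G_{i,v})\le(|B|-1)\,s_B(G). \tag{12}$$
No index set shattered by a family $G_{i,v}$ contains $i$. A set $I$ shattered by some but not all of the $G_{i,v}$, $v\in B$, contributes at most $|B|-1$ to the left side and is shattered by $G$. If all of them shatter $I$, it contributes $|B|\le2(|B|-1)$, and $G$ shatters both $I$ and $I\cup\{i\}$. This proves (12).

Define
$$J(G,i)=\{v\in\Sigma:\Psi(G_{i,v})>(1-1/k)\Psi(G)\}.$$
By (12), each $B\in\mathcal B$ contains some $v$ with $s_B(G_{i,v})\le(1-1/k)s_B(G)$. The other factors of $\Psi$ cannot increase on passing to a subfamily, so $v\notin J(G,i)$. Hence $J(G,i)\notin\mathcal B$.

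Given $g\in H$, start with $G=H$ and process $i=1,\dots,n$ in order.

- If $g_i\in J(G,i)$, set $J_i=J(G,i)$ and leave $G$ unchanged.
- Otherwise, set $J_i=\{g_i\}$, record the pair $(i,g_i)$, and replace $G$ by $G_{i,g_i}$.

The resulting box contains $g$, and its sides are nonempty and not in $\mathcal B$. Each record multiplies $\Psi(G)$ by at most $1-1/k$, while $g$ remains in $G$. There are thus at most $M$ records. They determine the box, and there are at most $(nk+1)^M$ possible lists of records. ∎

### C.3 Upper Bound

Fix $k\ge2$, and let $\eta_k=(b/a)^{1/k}$ and $\Sigma_k=\{a\eta_k^j:1\le j\le k\}$. Let $\bar\pi$ be $\pi$ rounded up to $\Sigma_k$. Then $\pi\le\bar\pi\le\eta_k\pi$, so $\ell_\pi\le\eta_k\ell_{\bar\pi}$.

Call a nonempty $A\subseteq\Sigma_k$ *$k$-free* if it is a singleton, or if the rounded class $A$-shatters arbitrarily large finite subsets of $\mathcal X$. Let $\kappa_k$ be the largest $\kappa(A)$ over $k$-free sets. Let $\mathcal B$ consist of the other nonempty subsets of $\Sigma_k$. Since $\mathcal B$ is finite, there is a $d$, independent of $n$ and $P$, such that no $B\in\mathcal B$ is shattered on more than $d$ points.

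Condition on $X_1,\dots,X_n$, and apply Lemma C.1 to the vectors $(\bar\pi(X_i))_{i\le n}$. Repeated inputs cause no difficulty, because a shattered index set must have distinct inputs. The boxes depend only on the inputs, their sides are $k$-free, and
$$T_n\le\eta_k\max_{\text{boxes}}\ \sum_{i=1}^ne_{J_i}(U_i).$$
For each box, the summands are conditionally independent and lie in $[0,1/a]$. By (11),
$$\mathbb E[e_{J_i}(U_i)\mid X_1,\dots,X_n]\le\kappa_k\sup_{u\in[a,b]}\frac{\mathbb P(U_i\le u\mid X_i)}u .$$
By Hoeffding's lemma, the expected maximum of $K$ such sums, after centering, is at most $a^{-1}\sqrt{n\log(K)/2}$. Hence, for every $P$,
$$\frac{\mathbb E[T_n]}n\le\eta_k\kappa_k\,\rho(P)+\frac{\eta_k}a\sqrt{\frac{k2^kd\log(n+1)\log(nk+1)}{2n}}. \tag{13}$$

It remains to show that $\limsup_k\kappa_k\le\kappa(\Pi)$. Let $A_k$ attain $\kappa_k$. Pass to a subsequence along which $\kappa_k$ tends to its upper limit and $A_k$ converges in Hausdorff distance to a compact set $A_\infty\subseteq[a,b]$.

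Every nonempty finite $A\subseteq A_\infty$ is free. Indeed, suppose $|A|\ge2$ and fix $\varepsilon>0$. For large $k$, the set $A_k$ is not a singleton, each element of $A$ is within $\varepsilon/2$ of $A_k$, and rounding changes policies by at most $\varepsilon/2$. The sets that are $A_k$-shattered by the rounded class then satisfy Definition 2.8.

Given $\delta>0$, choose a finite $A\subseteq A_\infty$ so dense that, for large $k$, each element of $A_k$ is within a factor $e^\delta$ of an element of $A$. Then $e_{A_k}(u)\le e^\delta e_A(e^{-\delta}u)$. Integrating over $u$ gives
$$\kappa_k\le e^{2\delta}\kappa(A)\le e^{2\delta}\kappa(\Pi),$$
which proves the claim.

Now let $n\to\infty$ and then $k\to\infty$ in (13). This gives $r(P)\le\kappa(\Pi)\rho(P)$. Since $\rho\le1$ on $\mathcal P_0$ and the last term of (13) does not depend on $P$, it also gives $\limsup_n\sup_{P\in\mathcal P_0}\mathbb E[\hat c_n]\le\kappa(\Pi)$. ∎

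## D PROOF OF THEOREM 2.10

For a pair $(Q,V)$ as in the definition of $F$, call $\mathbb E[\mathbb 1\{V\le Q\}/Q]$ its *value*. We use the fact that $I(Q;V)$ is convex in the joint law when the law of $V$ is fixed.

**Part (i).** The argument uses the information-theoretic method of Russo and Zou (2016), in the per-sample form of Bu et al. (2020). Condition on $X_i=x_i$ for $i\le n$. Under $P\in\mathcal P_0$, the variables $q(Z_i)$ are independent and stochastically larger than uniform. Since $T_n$ is nonincreasing in each of them, we may replace them by independent uniform variables $V_i$.

Let $\pi^*$ attain the maximum in (5), and put $Q_i=\pi^*(x_i)$. By data processing and independence of the $V_i$,
$$\sum_iI(Q_i;V_i)\le\sum_iI(\pi^*;V_i)\le I(\pi^*;V_1,\dots,V_n)\le\log|\Pi|\le nh .$$
By convexity, the average of the $n$ laws of $(Q_i,V_i)$ has mutual information at most $h$. Its value is the conditional mean of $T_n/n$. Hence $\mathbb E[T_n]\le nF(h)$, and (7) gives the claim.

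**Part (ii).** Let $K=\lfloor e^{nh}\rfloor$, $\mathcal X=[a,b]^K$, $\mathcal Y=(0,1)$, and $q(x,y)=y$. Let $\Pi_n$ consist of the coordinate maps $\pi_k(x)=x_k$.

Fix a pair $(Q,V)$ with value $\gamma>0$, and a number $h'$ with $I(Q;V)<h'<h$. Let $\nu$ be the law of $Q$, and let $g$ be the density of $(Q,V)$ with respect to $\nu\otimes\mathrm{Unif}$. Define
$$P_0=\nu^{\otimes K}\otimes\mathrm{Unif},\qquad dP_k=g(x_k,y)\,dP_0\quad(1\le k\le K).$$
Then $P_0\in\mathcal P_0$ and $\int\ell_{\pi_k}dP_k=\gamma$. Every $\Pi_n$-valid predictor with inflation $\hat c$ therefore satisfies
$$\mathbb E_{P_k}[1/\hat c]\le1/\gamma\qquad(1\le k\le K). \tag{14}$$

We show that $K^{-1}\sum_kP_k^n$ approaches $P_0^n$ in total variation, by the soft-covering argument of Wyner (1975). Let $L_k=\prod_{i\le n}g(X_{ik},Y_i)$. Under $P_0^n$, conditionally on the labels, the $L_k$ are i.i.d. with mean one. Split each $L_k$ according to whether it exceeds $e^{nh'}$. The smaller parts have conditional variance at most $e^{nh'}$, so
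$$\mathbb E_{P_0}\Big|\frac1K\sum_kL_k-1\Big|\le\sqrt{\frac{e^{nh'}}K}+2\,P_1^n\Big(\sum_{i=1}^n\log g(X_{i1},Y_i)>nh'\Big).$$
The first term vanishes because $h'<h$. The second vanishes by the law of large numbers, because its summands have mean $I(Q;V)<h'$.

For fixed $\delta>0$, the variable $1/(\hat c+\delta)$ is bounded by $1/\delta$. Thus (14) implies $\mathbb E_{P_0}[1/(\hat c+\delta)]\le1/\gamma+o(1)$, uniformly over valid predictors. Jensen's inequality and $\delta\to0$ give $\liminf_n\mathrm{Price}_n(\Pi_n)\ge\gamma$.

Finally, take any pair with information at most $h$, and mix its law with the product of its marginals, giving weight $s$ to the product. The information drops to at most $(1-s)h$, and the value changes by at most $s/a$. Hence $\gamma$ can be taken arbitrarily close to $F(h)$. Part (i) supplies the matching upper bound.

**Part (iii), upper bounds.** Let $I(Q;V)\le h\le s$ with $s\in[a,b]$, and put $\ell=\mathbb 1\{V\le Q,\ Q\ge s\}/Q$. Under the product of the marginals, $s\ell$ lies in $[0,1]$ and has mean at most $s$. For $\theta\in(0,1]$, the Donsker–Varadhan inequality gives
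$$\theta s\,\mathbb E[\ell]\le h+\log\big(1+(e^\theta-1)s\big)\le h+(\theta+\theta^2)s .$$
Taking $\theta=\sqrt{h/s}$ yields $\mathbb E[\ell]\le1+2\sqrt{h/s}$.

If $h\le a$, take $s=a$. If $a\le h\le b$, take $s=h$. The event $Q<h$ then contributes at most $\mathbb E[\mathbb 1\{V\le h\}/\max(V,a)]=1+\log(h/a)$ to the value, so $F(h)\le4+\log(h/a)$. If $h>b$, the same integral with $b$ in place of $h$ gives $F(h)\le1+\log(b/a)$.

**Part (iii), lower bounds.** For $h\le a$, put $\delta=\sqrt{h/a}$. Let $Q\in\{a,b\}$ equal $a$ with probability $(1+\delta)/2$ when $V\le a$, and with probability $1/2$ otherwise. Its value is $1+\delta(1-a/b)/2$. Its information is at most the average divergence of its conditional law from a fair coin, which is at most $a\delta^2=h$.

For $h\ge a$, put $s=\min(h,b)/3$. If $s\le a$, the claim follows from $F\ge1$. Otherwise, let $\Gamma=\log(s/V)$ when $V\le s$, and let $\Gamma$ be an independent standard exponential variable when $V>s$. Given either event, $\Gamma$ is standard exponential. Set
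$$J=\lfloor\Gamma^3\rfloor,\qquad Q=\max\{a,\ s\exp(-J^{1/3})\}.$$
Since $\mathbb E[J]\le6$, the entropy $H(J)$ is at most that of a geometric variable with mean $6$, namely $7\log7-6\log6<3$. Hence $I(Q;V)\le I(J;V)=sH(J)\le h$.

When $a\le V\le s$, we have $Q=Ve^{\Gamma-J^{1/3}}\ge V$. Using $e^{-x}\ge1-x$, the value is at least
$$\int_0^{\log(s/a)}e^{-(t-\lfloor t^3\rfloor^{1/3})}\,dt\ \ge\ \log\frac sa-\frac12\sum_{j\ge0}\big((j+1)^{1/3}-j^{1/3}\big)^2 .$$
The series is at most $1+\frac19\sum_{j\ge1}j^{-4/3}\le13/9$. Since $\log3+13/18<2$, the claim follows. ∎

## E PROOF OF PROPOSITION 2.11

For $\mu<\mu'$, adding the two optimality inequalities at $x$ gives $(\mu'-\mu)(\pi_{\mu'}(x)-\pi_\mu(x))\le0$. This is the exchange argument that Gauthier et al. (2026) use for constant levels. It shows that $\Pi^\star$ is totally ordered.

The size $|C_u(x)|$ is a right-continuous step function of $u$. Hence $\pi_\mu(x)$ equals $a$ or one of the values $q(x,y)$, and it is read off the lower envelope of at most $|\mathcal Y|+1$ lines in $\mu$. Ties go to the smallest level, so $\mu\mapsto\pi_\mu(x)$ is right-continuous, with at most $|\mathcal Y|$ jumps. The supremum defining $T_n$ may therefore be restricted to rational $\mu$, and $T_n$ is measurable. Computing the envelopes, sorting the at most $n|\mathcal Y|$ jumps, and updating the sum across them gives the stated cost.

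For the bound, monotone convergence reduces the problem to a finite chain $\pi_1\ge\dots\ge\pi_m$. Put $\pi_0\equiv1$. As in Appendix D, condition on the inputs and replace the $q(Z_i)$ by independent uniform variables $V_i$. Define
$$M_k=\frac1n\sum_{i=1}^n\frac{\mathbb 1\{V_i\le\pi_k(x_i)\}}{\pi_k(x_i)}-1 .$$
Given all the indicators up to step $k$, one that equals zero stays zero, and one that equals one survives with probability $\pi_{k+1}(x_i)/\pi_k(x_i)$. So $(M_k)$ is a martingale, with $M_0=0$ and $\mathbb E[M_m^2]\le1/(na)$.

We finish with the maximal inequality of Dubins and Schwarz (1988), whose proof is short. The variables $\Delta_k=\max_{j\le k}M_j-M_k$ satisfy
$$\Delta_{k+1}=\big(\Delta_k-(M_{k+1}-M_k)\big)_+ .$$
Squaring and using the martingale property gives $\mathbb E[\Delta_{k+1}^2]\le\mathbb E[\Delta_k^2]+\mathbb E[(M_{k+1}-M_k)^2]$. Summing over $k$ yields $\mathbb E[\Delta_m^2]\le\mathbb E[M_m^2]$. Therefore
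$$\frac{\mathbb E[T_n]}n-1\le\mathbb E\Big[\max_{k\le m}M_k\Big]=\mathbb E[\Delta_m]\le\frac1{\sqrt{na}},$$
and (7) completes the proof. ∎
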